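\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
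\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Sharp Concentration Threshold for Deterministic Non-Convex Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how tightly the spectral matrix must concentrate for phase retrieval to be solvable by a gradient method. Yonel and Yazici showed that Wirtinger Flow (WF) recovers every signal when a uniform concentration bound holds with constant $\delta\le 0.184$. We prove that the same algorithm, with the same initialization, converges geometrically for all $\delta<0.45$. If the norm of the iterate is updated more slowly than its direction, at the same order of cost, then convergence holds for all $\delta<1/2$. This threshold is sharp for all algorithms, since the measurements need not determine the signal at $\delta=1/2$. We also construct sampling vectors with $\delta<1/2$ on which unmodified WF fails for every small step size. Under arbitrary additive noise of bounded size, the limiting error of the modified method is within a factor of seven of the best possible worst-case error.
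\end{abstract}

\section{Introduction}

\subsection{Phase Retrieval}
Phase retrieval asks for a signal $\x\in\mathbb{C}^N\setminus\{0\}$, $N\ge2$, given the intensities
\begin{equation}\label{eq:meas}
y_m=|\ba_m^H\x|^2,\qquad m=1,\dots,M,
\end{equation}
where the sampling vectors $\ba_m\in\mathbb{C}^N$ are known. Convex methods such as PhaseLift \cite{phaselift} solve for the $N\times N$ matrix $\x\x^H$. Non-convex methods keep $N$ unknowns and minimize a loss such as
\begin{equation}\label{eq:loss}
f(\z)=\frac1{2M}\sum_{m=1}^M\big(|\ba_m^H\z|^2-y_m\big)^2 .
\end{equation}
The data do not see a global phase, so the error is measured by $\dist(\z,\x)=\min_\phi\|\z-e^{\mathrm{i}\phi}\x\|$.

\subsection{Wirtinger Flow}
Wirtinger Flow (WF) \cite{wf} is gradient descent on $f$ from a spectral estimate \cite{altmin}. We use the version analyzed by Yonel and Yazici \cite{yy}. Let
\begin{equation}\label{eq:spec}
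\bY=\frac1M\sum_{m=1}^M y_m\ba_m\ba_m^H,\qquad \lambda_0=\frac{\|\y\|}{\sqrt{2M}},
\end{equation}
and let $\bv_0$ be a unit leading eigenvector of $\bY$. The iterates are
\begin{equation}\label{eq:wf}
\z_0=\sqrt{\lambda_0}\,\bv_0,\qquad \z_{k+1}=\z_k-\frac{\mu}{\lambda_0}\nabla f(\z_k),
\end{equation}
where $\nabla f(\z)=M^{-1}\sum_m(|\ba_m^H\z|^2-y_m)\ba_m\ba_m^H\z$. The theory in \cite{yy} rests on one assumption.

\begin{condition}[Concentration Bound]\label{con}
For every $\bv\in\mathbb{C}^N$,
\begin{equation}
\Big\|\frac1M\sum_{m=1}^M|\ba_m^H\bv|^2\ba_m\ba_m^H-\big(\bv\bv^H+\|\bv\|^2\bI\big)\Big\|\le\delta\|\bv\|^2 .
\end{equation}
\end{condition}

The main theorem of \cite{yy} states that \eqref{eq:wf} converges geometrically to every $\x$ if Condition \ref{con} holds with $\delta\le0.184$. Its argument goes through the regularity condition of \cite{wf} on a ball around the solution. We ask how large $\delta$ can really be.

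\subsection{Related Work and Our Contributions}
Most guarantees for WF and its variants concern random sampling vectors \cite{wf,twf,ma}. For Gaussian vectors, $f$ has no spurious local minima once $M$ is of order $N\log N$ \cite{sqw,chlw}. Among deterministic results, a precursor of \cite{yy} treats interferometric data with the constant $0.214$ \cite{gwf}. Fougereux, Josz and Li \cite{fjl} obtain a benign landscape when the fourth moment tensor of the sampling vectors is sufficiently close to the Gaussian one. McRae \cite{mcrae} gives an explicit landscape criterion under one-sided assumptions, which cover many more models than Condition \ref{con}. Under Condition \ref{con}, his Theorem 2 applies with $(\alpha,\beta,L)=(1-2\delta,1+\delta,2+\delta)$ and requires $\delta$ below about $0.056$. To our knowledge, $0.184$ has remained the best constant for recovery by WF under this condition.

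In rank-one matrix sensing, a restricted isometry constant below $1/2$ is the sharp condition for the absence of spurious local minima \cite{zsl}. That constant is a different quantity from $\delta$. After optimal rescaling, it equals $1/2$ over rank-two matrices already when $\delta=0$.

Our results are the following.
\begin{itemize}
\item WF as given in \eqref{eq:wf} converges geometrically for all $\delta<0.45$ (Theorem \ref{thm:wf}).
\item WF with a damped norm update converges geometrically for all $\delta<1/2$ (Theorem \ref{thm:damp}). Its noise amplification has the optimal order $1/(1-2\delta)$ (Theorem \ref{thm:noise}).
\item No method can succeed on all models with $\delta=1/2$, and \eqref{eq:wf} with small steps fails strictly before $1/2$. Spurious local minima can occur as soon as $\delta>3\sqrt2-4\approx0.243$, so our guarantees cannot follow from a benign global landscape (Theorem \ref{thm:lim}).
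\end{itemize}

Several ingredients have precedents. Treating norm and direction separately is the idea of weight normalization \cite{wn}, which has been applied to matrix sensing in \cite{wu,wei}. Mirror descent with a radial kernel \cite{mirror} and the weighted metric of \cite{cll} also change the relative size of the radial step in phase retrieval. Comparing $f$ with its Gaussian expectation is standard \cite{sqw,fjl}, and Lemma \ref{lem:angle} is a rank-one case of the Davis--Kahan $\sin2\theta$ theorem \cite{dk}. What we add is an analysis in the nuclear norm that loses nothing in the constant, a potential function for the damped iteration, and the matching examples.

Condition \ref{con} is demanding. We show in the Appendix that it forces $M\ge N^2/5$ for measurements of the form \eqref{eq:meas} when $\delta\le1/2$. Accordingly, we make no claim about Gaussian sampling with $O(N\log N)$ measurements.

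\subsection{Notation and Organization of the Paper}
Section \ref{sec:lift} describes the gradient in the lifted domain. Section \ref{sec:main} states the main results, and Section \ref{sec:rob} treats noise. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

Vectors and matrices are bold, and their entries are not. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\be_i$ for the standard basis vectors. Both algorithms commute with rescaling of $\x$. \emph{Outside the statements of the theorems we therefore take $\|\x\|=1$.}

\section{WF in the Lifted Domain}\label{sec:lift}
For Hermitian $\bZ$, let $\cA(\bZ)=(\ba_m^H\bZ\ba_m)_{m=1}^M$, and define
\[
\cH=\frac1M\cA^H\cA,\qquad \Delta(\bZ)=\cH(\bZ)-\bZ-\tr(\bZ)\bI .
\]
By expanding $\bZ$ in its eigenvectors, Condition \ref{con} is equivalent to
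\begin{equation}\label{eq:nuc}
\|\Delta(\bZ)\|\le\delta\|\bZ\|_*\quad\text{for all Hermitian }\bZ .
\end{equation}
To treat exact and noisy data together, we allow
\begin{equation}\label{eq:noise}
\y=\cA(\x\x^H)+\bxi,\qquad \bxi\in\mathbb{R}^M,\qquad \nu=\frac{\|\cA^H(\bxi)\|}{M\|\x\|^2}.
\end{equation}
Then $\bY=M^{-1}\cA^H(\y)$ and $\nabla f(\z)=(\cH(\z\z^H)-\bY)\z$. For exact data,
\begin{equation}\label{eq:lam}
2\lambda_0^2=\x^H\bY\x\in[2-\delta,2+\delta],
\end{equation}
so $0.866\le\lambda_0\le1.119$ when $\delta\le1/2$.

\begin{definition}[Energy, Alignment and Lifted Error]
Let $\bJ=2\x\x^H-\bI$. For $\z\neq0$, set
\[
\rho=\|\z\|^2,\quad \bu=\frac{\z}{\|\z\|},\quad c=\bu^H\bJ\bu,\quad d=\|\z\z^H-\x\x^H\|_*,\quad \bq=(\rho\bI-\bJ)\bu .
\]
\end{definition}

The solutions are the points with $\rho=c=1$. The next lemma reduces the analysis to the plane $(\rho,c)$.

\begin{lemma}\label{lem:grad}
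We have
\begin{equation}\label{eq:d}
d^2=\|\bq\|^2=1+\rho^2-2\rho c=(1-\rho)^2+2\rho(1-c)\ge(1+\rho)\dist^2(\z,\x).
\end{equation}
Under Condition \ref{con}, $\nabla f(\z)=\sqrt\rho\,\bg$ with $\bg=\bar\bg+\bw$, where
\begin{equation}\label{eq:g}
\bar\bg=(2\rho-1)\bu-\x\x^H\bu=\tfrac12\bq-\tfrac32(1-\rho)\bu,\qquad \|\bw\|\le\delta d+\nu .
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{pf:basic}.\end{proof}

The gradient of $d^2$ is a positive multiple of $\bq$. For exact data, Lemma \ref{lem:grad} gives
\begin{equation}\label{eq:why}
\re(\bq^H\bg)\ge\big(\tfrac12-\delta\big)d^2+\tfrac32(c-\rho)(1-\rho).
\end{equation}
The first term has the right sign for all $\delta<1/2$. The second is negative only when $c<\rho<1$, that is, when the energy has run ahead of the alignment. This suggests starting with little energy and letting it grow slowly.

\begin{definition}[Radially Damped WF]
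For $0<\eta\le1$, let $\z_0=\sqrt{\eta\lambda_0}\,\bv_0$ and
\begin{equation}\label{eq:dwf}
\tilde\z_k=\z_k-\frac{\mu}{\lambda_0}\nabla f(\z_k),\qquad
\z_{k+1}=\Big(\frac{\|\z_k\|}{\|\tilde\z_k\|}\Big)^{1-\eta}\tilde\z_k .
\end{equation}
\end{definition}
The choice $\eta=1$ is \eqref{eq:wf}. The rescaling costs $O(N)$ operations per step.

\section{Main Results}\label{sec:main}
We begin with the accuracy of the spectral direction.

\begin{lemma}\label{lem:angle}
If $\|\bY-\bI-\x\x^H\|\le\delta'<1/2$, then the alignment of $\bv_0$ satisfies $c\ge\sqrt{1-4\delta'^2}$.
\end{lemma}
\begin{proof}See Section \ref{pf:basic}.\end{proof}

For unmodified WF we track the value that $2f$ would take if $\Delta$ were zero:
\begin{equation}\label{eq:V}
V(\z)=2\|\z\|^4-2\|\z\|^2-2|\x^H\z|^2+2=2(1-\rho)^2+\rho(1-c).
\end{equation}
Let $V_*=2-3.433^2/8=0.52681\ldots$ The next two lemmas show that the set $\{V\le V_*\}$ contains the initial point, and that $\bar\bg$ dominates $\bw$ throughout this set.

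\begin{lemma}\label{lem:init}
If Condition \ref{con} holds with $\delta\le0.45$ and the data are exact, then $V(\sqrt{\lambda_0}\,\bv_0)\le V_*$.
\end{lemma}
\begin{proof}See Section \ref{pf:init}.\end{proof}

\begin{lemma}\label{lem:level}
If $V(\z)\le V_*$, then
\[
0.486\le\rho\le1.514,\qquad \|\bar\bg\|\ge0.45\,d,\qquad \rho\|\bar\bg\|^2\ge0.187\,V(\z).
\]
\end{lemma}
\begin{proof}See Section \ref{pf:wf}.\end{proof}

\begin{theorem}\label{thm:wf}
Assume Condition \ref{con} with $\delta<0.45$, and let $0<\mu\le1/10$. For every $\x$, the WF iterates \eqref{eq:wf} on the data \eqref{eq:meas} satisfy
\[
\dist^2(\z_k,\x)\le\Big[1-\frac\mu3\Big(1-\frac{\delta^2}{0.45^2}\Big)\Big]^k\|\x\|^2,\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}See Section \ref{pf:wf}.\end{proof}

\begin{remark}
The step size does not depend on $\delta$. At $\delta=0.1$, the choice $\mu=1/10$ gives a contraction factor below $1-0.031$, while the best factor in \cite{yy} is about $1-0.0045$. For $\delta$ near zero, \cite{yy} allows larger steps than we do.
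\end{remark}

For the damped iteration we use the potential
\begin{equation}\label{eq:Phi}
\Phi=\rho\,h^{\eta},\qquad h=c+\frac{c-\rho}{\eta},
\end{equation}
on the region $\Omega=\{\z\neq0:h>0\}=\{0<\rho<(1+\eta)c\}$. In $\Omega$ the energy exceeds the alignment by a factor of at most $1+\eta$, which keeps the harmful term in \eqref{eq:why} small.

\begin{lemma}\label{lem:step}
Assume Condition \ref{con} with $\varepsilon:=1-2\delta>0$. Let
\[
0<\eta\le\frac\varepsilon{12},\qquad 0<\gamma:=\frac\mu{\lambda_0}\le0.12,\qquad \nu\le\frac{\eta\sqrt\varepsilon}2,\qquad \theta:=\frac{8\nu^2}{\varepsilon\eta}.
\]
Every $\z\in\Omega$ satisfies $d^2\le2(1-\Phi)$. One step of \eqref{eq:dwf} from $\z$ is well defined, stays in $\Omega$, and has potential
\begin{equation}\label{eq:logistic}
\Phi_+\ge\Phi\,\big[1+\gamma(1-\theta-\Phi)\big]^{\eta}.
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{pf:step}.\end{proof}

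For exact data $\theta=0$, and \eqref{eq:logistic} drives $\Phi$ to $1$. This gives our main result.

\begin{theorem}\label{thm:damp}
Assume Condition \ref{con} with $\delta<1/2$. Let $0<\eta\le(1-2\delta)/12$ and $0<\mu\le1/10$. For every $\x$, the iterates \eqref{eq:dwf} on the data \eqref{eq:meas} satisfy
\[
\dist^2(\z_k,\x)\le\frac3\eta\Big(1-\frac{\mu\eta}2\Big)^k\|\x\|^2,\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}See Section \ref{pf:damp}.\end{proof}

With the largest admissible $\eta$ and $\mu$, relative accuracy $\epsilon_0$ takes $O\big(\frac1{1-2\delta}\log\frac{2}{(1-2\delta)\epsilon_0}\big)$ iterations of cost $O(MN)$ each.

We turn to the limits of recovery. For Hermitian $\bZ$, let $\mathcal S(\bZ)$ and $\mathcal C(\bZ)$ be the following matrices, padded with zeros to size $N\times N$:
\[
\mathcal S(\bZ)=\begin{pmatrix}Z_{22}-Z_{11}&Z_{12}\\ Z_{21}&Z_{11}-Z_{22}\end{pmatrix},\qquad
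\mathcal C(\bZ)=\begin{pmatrix}0&Z_{23}&0\\ Z_{32}&0&Z_{12}\\0&Z_{21}&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:model}
Let $0\le\sigma\le\delta\le1/2$, with $\sigma=0$ if $N=2$. There are finitely many sampling vectors in $\mathbb{C}^N$ for which $\Delta=\delta\mathcal S+\sigma\mathcal C$. They satisfy Condition \ref{con} with constant $\delta$.
\end{lemma}
\begin{proof}See Section \ref{pf:model}.\end{proof}

\begin{theorem}\label{thm:lim}
There is an absolute constant $\delta_1<1/2$ such that, in each case below, some sampling vectors satisfy Condition \ref{con} with constant $\delta$ and have the stated property.
\begin{itemize}
\item[(a)] $N\ge2$ and $\delta=1/2$: two orthogonal unit vectors have the same measurements.
\item[(b)] $N\ge2$ and $3\sqrt2-4<\delta<1/2$: for some $\x$, the loss $f$ has a local minimum that is not global.
\item[(c)] $N\ge3$ and $\delta_1<\delta<1/2$: for some $\x$, the WF iterates \eqref{eq:wf} on exact data satisfy $\dist(\z_k,\x)\ge0.4\|\x\|$ for all $k\ge0$ and all $0<\mu\le1/10$.
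\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:lim}.\end{proof}

Thus Condition \ref{con} guarantees identifiability exactly when $\delta<1/2$, and \eqref{eq:dwf} recovers the signal in this whole range. The threshold of unmodified WF with $\mu\le1/10$ lies in $[0.45,1/2)$ for $N\ge3$. We do not determine its exact value.

\section{Robustness}\label{sec:rob}
We now consider the data \eqref{eq:noise}. The noise may depend on both the signal and the sampling vectors.

\begin{theorem}\label{thm:noise}
Let $\delta,\eta,\mu$ be as in Theorem \ref{thm:damp}, and let $\varepsilon=1-2\delta$.
\begin{itemize}
\item[(a)] Assume Condition \ref{con}, $\nu\le\eta\sqrt\varepsilon/2$, and $5/6\le\lambda_0/\|\x\|^2\le6/5$. Then the iterates \eqref{eq:dwf} satisfy
\[
\frac{\|\z_k\z_k^H-\x\x^H\|_*^2}{\|\x\|^4}\le\frac3\eta\Big(1-\frac{\mu\eta}2\Big)^k+\frac{16\nu^2}{\varepsilon\eta}.
\]
\item[(b)] Some sampling vectors satisfy Condition \ref{con} and have the following property. For every $0\le\nu\le\varepsilon/2$ and every estimator of $\x\x^H$, there are a unit signal and a noise vector of level $\nu$ on which the nuclear norm error is at least $2\nu/\varepsilon$.
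\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:damp}.\end{proof}

By \eqref{eq:lam} and the triangle inequality, the assumption on $\lambda_0$ holds whenever $\|\bxi\|\le0.04\sqrt M\|\x\|^2$. For $\eta=\varepsilon/12$, the limiting relative error in (a) is at most $14\nu/\varepsilon$, which is seven times the lower bound in (b).

\section{Proofs}\label{sec:proofs}
Throughout, $\gamma=\mu/\lambda_0$, $\bE=\z\z^H-\x\x^H$, and a subscript $+$ marks a quantity after one step. Terminating decimals are exact.

\subsection{Proofs of Lemmas \ref{lem:grad} and \ref{lem:angle}}\label{pf:basic}
\subsubsection{Lemma \ref{lem:grad}}
The matrix $\bE$ has at most one positive and one negative eigenvalue, so
\begin{equation}\label{eq:rank2}
d^2=2\|\bE\|_F^2-(\tr\bE)^2 .
\end{equation}
Here $\tr\bE=\rho-1$ and $\|\bE\|_F^2=\rho^2+1-\rho(1+c)$, which gives $d^2=1+\rho^2-2\rho c$. This equals $\|\bq\|^2$ because $\bJ^2=\bI$. It also equals
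\[
(1+\rho)^2-4|\x^H\z|^2=\big(1+\rho+2|\x^H\z|\big)\dist^2(\z,\x),
\]
and \eqref{eq:d} follows. Finally,
\[
\bg=\big(\bE+(\rho-1)\bI\big)\bu+\big(\Delta(\bE)-M^{-1}\cA^H(\bxi)\big)\bu .
\]
The first term is $\bar\bg$. The second has norm at most $\delta d+\nu$ by \eqref{eq:nuc}.

\subsubsection{Lemma \ref{lem:angle}}
Let $\bW=\bY-\bI-\x\x^H$ and $r=2\lambda_{\max}(\bY)-3\ge1-2\delta'>0$. The eigenvalue equation reads $(r\bI-\bJ)\bv_0=2\bW\bv_0$. Taking norms gives $r^2-2rc+1\le4\delta'^2$. Hence $2c\ge r+(1-4\delta'^2)/r\ge2\sqrt{1-4\delta'^2}$.

\subsection{Proof of Lemma \ref{lem:init}}\label{pf:init}
We first show that a poorly aligned $\bv_0$ forces a small $\lambda_0$. By Lemma \ref{lem:angle}, $c\ge\sqrt{0.19}$. Put $s=\sqrt{c^2-0.19}$, and note that $s\le0.9c$.

Compress $\bY$ to a two-dimensional subspace containing $\x$ and $\bv_0$. Since $\bv_0$ is a leading eigenvector, the compression has the form
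\[
\tfrac12(3+\omega)\bI+\tfrac12r\,(2\bv_0\bv_0^H-\bI),\qquad \omega\in\mathbb{R},\ r\ge0 .
\]
The compression of $2(\bY-\bI-\x\x^H)$ then has eigenvalues $\omega\pm D$, where $D^2=(r-c)^2+1-c^2$. Thus $|\omega|+D\le0.9$, and in particular $r\le c+s$. Since $s^2+1-c^2=0.81$, the Cauchy--Schwarz inequality gives $0.9D\ge s(r-c)+1-c^2$. Therefore
\[
\omega\le0.9-D\le\frac{s}{0.9}(c+s-r)\le c\,(c+s-r).
\]
By \eqref{eq:lam}, $\Lambda:=4\lambda_0^2=3+\omega+rc$, and
\begin{equation}\label{eq:Lam}
3.1\le\Lambda\le3+c^2+cs=3.19+\ell,\qquad \ell:=s^2+cs .
\end{equation}

Let $K=3.433^2/4=2.94637225$, so that $V_*=2-K/2$. Since $V=2\rho^2-(3+c)\rho+2$, the inequality $V\le V_*$ at $\rho=\lambda_0$ is equivalent to
\begin{equation}\label{eq:goal}
(3+c)^2-4K\ge\frac{(\Lambda-K)^2}{\Lambda}.
\end{equation}
We have $c-\sqrt{0.19}=s^2/(c+\sqrt{0.19})\ge2s^2/3$. So the left side of \eqref{eq:goal} is at least
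\[
9.19+6\sqrt{0.19}-4K+5s^2\ge0.0198+5s^2 .
\]
The right side increases in $\Lambda$ for $\Lambda\ge K$. Also $\ell\le2s$, and $\ell\le0.44s+2s^2$ because $c\le0.44+s$. By \eqref{eq:Lam}, the right side is at most
\[
\frac{(0.244+\ell)^2}{3.19}\le\frac{0.244^2+0.488(0.44s+2s^2)+4s^2}{3.19}\le0.0187+0.068s+2s^2 .
\]
The difference of the two bounds is $0.0011-0.068s+3s^2$, which has negative discriminant. This proves \eqref{eq:goal}.

\subsection{Proofs of Lemma \ref{lem:level} and Theorem \ref{thm:wf}}\label{pf:wf}
\subsubsection{Lemma \ref{lem:level}}
The bounds on $\rho$ follow from $2(1-\rho)^2\le V_*$. Expanding \eqref{eq:V} and \eqref{eq:g} gives
\begin{align}
V&=2\Big(\rho-\frac{3+c}4\Big)^2+\frac{(1-c)(7+c)}8,\label{eq:Vsq}\\
\|\bar\bg\|^2&=4\Big(\rho-\frac{3+c}4\Big)^2+\frac{1-c^2}4 .\label{eq:gsq}
\end{align}
The last term of \eqref{eq:Vsq} equals $2-(3+c)^2/8$, so $c\ge0.433$. Comparing the two identities term by term,
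\[
\|\bar\bg\|^2\ge\frac{2(1+c)}{7+c}V\ge0.385\,V .
\]
Multiplying by $\rho\ge0.486$ gives the third claim.

For the second claim, let $\kappa=0.45^2$. Then
\[
\|\bar\bg\|^2-\kappa d^2=(4-\kappa)\rho^2-2\big(3+(1-\kappa)c\big)\rho+\frac{5+3c}2-\kappa .
\]
One quarter of the discriminant of this quadratic in $\rho$ is
\[
(c-1)\big[(1-\kappa)^2c+1-\tfrac{13}2\kappa+\kappa^2\big]=(c-1)(0.63600625\,c-0.27524375).
\]
This is nonpositive for $0.433\le c\le1$, so the quadratic is nonnegative.

\subsubsection{Theorem \ref{thm:wf}}
By \eqref{eq:lam}, $\mu/1.119\le\gamma\le0.12$. As a function on $\mathbb{R}^{2N}$, $V$ has gradient $4\sqrt\rho\,\bar\bg$. Its second derivative along a unit vector $\bv$ is
\[
8\rho+16(\re\z^H\bv)^2-4-4|\x^H\bv|^2\le24\rho-4,
\]
which is at most $33$ on the ball $B=\{\rho\le1.52\}$.

Let $V(\z)\le V_*$ and $\z(t)=\z-t\sqrt\rho\,\bg$ for $0\le t\le\gamma$. Put $\chi=1-\delta^2/0.45^2$. Whenever $\z(t)\in B$, Taylor's formula, the bound $16.5\,t\le2$ and Lemma \ref{lem:level} give
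\begin{align*}
V(\z(t))&\le V(\z)-4t\rho\re(\bar\bg^H\bg)+2t\rho\|\bg\|^2\\
&=V(\z)-2t\rho\big(\|\bar\bg\|^2-\|\bw\|^2\big)\le(1-0.374\,t\chi)V(\z).
\end{align*}
In particular $\|\z(t)\|^2\le1.514$ for such $t$. By continuity, the segment never reaches the boundary of $B$. We may thus take $t=\gamma$, which gives $V(\z_+)\le(1-\mu\chi/3)V(\z)$.

Lemma \ref{lem:init} starts the induction. Finally, \eqref{eq:d} and \eqref{eq:V} give $\dist^2(\z_k,\x)\le2V(\z_k)/1.486$, and $2V_*<1.486$.

\subsection{Proof of Lemma \ref{lem:step}}\label{pf:step}
Write $n=1/\eta$, $p=c-\rho$ and $t=\frac32(1-\rho)$. In $\Omega$ we have $\rho<(1+\eta)c\le13/12$. Hence $d\le1$ and $-0.015\le\gamma t\le0.18$.

\subsubsection{Properties of the Potential}
By concavity, $h^\eta\le1-\eta+\eta h\le1+c-\rho$. Therefore
\[
1-\Phi\ge(1-\rho)^2+\rho(1-c)\ge d^2/2,
\]
which is the first claim. Next, define
\begin{align}
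S&=(n+1)\Big[p(1-\rho)+\frac\eta2d^2\Big]\nonumber\\
&=h(1-\rho)+\eta\rho(1-h)+\frac{1+\eta}2(1-\rho)^2 .\label{eq:S}
\end{align}
The second line follows from \eqref{eq:d}, $(n+1)p=h-\rho$ and $(1+\eta)c=\eta h+\rho$. Since $h^\eta\ge1+\eta\log h\ge1+\eta(1-1/h)$, we get
\begin{equation}\label{eq:S1}
S\ge h(1-\Phi)\ge0 .
\end{equation}
Using $\rho\le1+\eta$ and $\eta\rho+(1-\rho)^2/2\ge\eta-\eta^2/2$ in \eqref{eq:S}, we also get
\begin{equation}\label{eq:S2}
S+\eta(2+\eta)h\ge\eta(1-\eta/2).
\end{equation}

\subsubsection{Size of the Step}
Since $2\delta+\varepsilon=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
\|\bw\|^2\le(\delta d+\nu)^2\le\frac\delta2d^2+\frac{\nu^2}\varepsilon .
\end{equation}
By \eqref{eq:g} and $|1-\rho|\le d$, we have $\|\bg\|\le2d+\|\bw\|$. As $\delta+\nu\le1/2$, this yields
\[
\|\bg\|\le2.5,\qquad \|\bg\|^2\le5\big(d^2+\|\bw\|^2\big)\le6.25\,d^2+5\nu^2/\varepsilon .
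\]
Let $\tilde\bu=\bu-\gamma\bg$ and $\tau=\|\tilde\bu\|^2$. Since $\gamma\|\bg\|\le0.3$, we have $\tau>0$, so the step is well defined. Also $|\tau-1|\le2.3\gamma\|\bg\|$. With $\rho/(n+1)\le\eta\le1/12$, we obtain
\begin{equation}\label{eq:tau}
\frac{\rho(\tau-1)^2}{(n+1)\gamma}\le0.64\,\eta\|\bg\|^2\le4\eta d^2+0.27\frac{\nu^2}\varepsilon .
\end{equation}

\subsubsection{Change of the Potential}
The update gives $\rho_+=\rho\tau^\eta$ and $\tau c_+=\tilde\bu^H\bJ\tilde\bu$. Hence $\tau h_+=(n+1)\tau c_+-n\rho\tau^{1+\eta}$. By concavity,
\[
\tau^{1+\eta}\le\tau\big(1+\eta(\tau-1)\big)=1+(1+\eta)(\tau-1)+\eta(\tau-1)^2 .
\]
With $\mathbf Q=\rho\bI-\bJ$, it follows that
\begin{equation}\label{eq:inc}
\tau h_+-h\ge(n+1)\big[-\tilde\bu^H\mathbf Q\tilde\bu-p\big]-\rho(\tau-1)^2 .
\end{equation}
Put $\bg_0=\bq/2+\bw$, so that $\tilde\bu=(1+\gamma t)\bu-\gamma\bg_0$. Since $\mathbf Q\bu=\bq$ and $\bu^H\mathbf Q\bu=-p$, the bracket in \eqref{eq:inc} equals
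\[
\gamma(2+\gamma t)\,tp+2\gamma(1+\gamma t)\re(\bq^H\bg_0)-\gamma^2\bg_0^H\mathbf Q\bg_0 .
\]
By \eqref{eq:w},
\[
\re(\bq^H\bg_0)=\|\bg_0\|^2+\frac{d^2}4-\|\bw\|^2\ge\|\bg_0\|^2+\frac\varepsilon4d^2-\frac{\nu^2}\varepsilon .
\]
The terms quadratic in $\bg_0$ have a nonnegative sum, because $\gamma\|\mathbf Q\|\le\gamma(1+\rho)\le2(1+\gamma t)$. The bracket is therefore at least
\begin{equation}\label{eq:br}
\gamma\Big[(2+\gamma t)\,tp+0.49\,\varepsilon d^2-2.36\frac{\nu^2}\varepsilon\Big].
\end{equation}

The term $(2+\gamma t)tp$ is $p(1-\rho)$ times a number in $[2,3.27]$. If $p(1-\rho)<0$, then $c<\rho<1$, and
\[
|p|(1-\rho)\le\eta c(1-c)\le\eta\rho(1-c)\le\eta d^2/2 .
\]
So in all cases $(2+\gamma t)tp\ge2p(1-\rho)-0.64\,\eta d^2$. We combine this with \eqref{eq:tau}, \eqref{eq:inc} and \eqref{eq:br}. Since $0.49\,\varepsilon\ge5.88\,\eta$, we obtain
\begin{equation}\label{eq:inc2}
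\tau h_+-h\ge\gamma(2S-\zeta),\qquad \zeta:=\frac{3(n+1)\nu^2}{\varepsilon}\le\frac{3.25\,\nu^2}{\varepsilon\eta}.
\end{equation}
The assumption on $\nu$ gives $\zeta\le\eta(1-\eta/2)$ and $\theta\le2\eta\le1/6$. Multiplying \eqref{eq:S2} by $\zeta/(\eta(1-\eta/2))$ and using $S\ge0$ gives $\zeta\le S+2.2\,\zeta h\le S+\theta h$. By \eqref{eq:inc2} and \eqref{eq:S1},
\[
\tau h_+\ge h\big[1+\gamma(1-\theta-\Phi)\big]>0 .
\]
Thus $\z_+\in\Omega$. Since $\Phi_+=\rho(\tau h_+)^\eta$, inequality \eqref{eq:logistic} follows.

\subsection{Proofs of Theorems \ref{thm:damp} and \ref{thm:noise}}\label{pf:damp}
Theorem \ref{thm:damp} follows from Theorem \ref{thm:noise}(a) with $\nu=0$, by \eqref{eq:lam} and \eqref{eq:d}.

\subsubsection{Theorem \ref{thm:noise}(a)}
We have $5\mu/6\le\gamma\le0.12$. Apply Lemma \ref{lem:angle} with $\delta'=\delta+\nu$. The initial alignment is at least $1-2\delta'=\varepsilon-2\nu\ge11\eta$. The initial energy is $\eta\lambda_0$, so $h_0\ge11-\lambda_0>1$ and $\Phi_0\ge5\eta/6$. By Lemma \ref{lem:step}, all iterates lie in $\Omega$ and satisfy \eqref{eq:logistic}.

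Let $a=1-\theta\ge5/6$ and $\varphi_k=\min(\Phi_k/a,1)$. The right side of \eqref{eq:logistic} increases in $\Phi\in(0,1]$, since its logarithmic derivative is at least $1-\eta\gamma/(1-\gamma)>0$. It equals $a$ at $\Phi=a$. Hence
\[
\varphi_{k+1}\ge\varphi_k(1+s_k)^\eta,\qquad s_k:=\gamma a(1-\varphi_k)\in[0,0.12].
\]
By concavity, $(1+s_k)^{-\eta}\le1-\eta s_k/(1+s_k)$. Therefore
\[
\frac1{\varphi_{k+1}}-1\le\Big(1-\frac{\eta\gamma a}{1.12}\Big)\Big(\frac1{\varphi_k}-1\Big)\le\Big(1-\frac{\mu\eta}2\Big)\Big(\frac1{\varphi_k}-1\Big).
\]
Also $1/\varphi_0-1\le6/(5\eta)$. The claim now follows from
\[
d_k^2\le2(1-a\varphi_k)\le2\theta+2\Big(\frac1{\varphi_k}-1\Big).
\]

\subsubsection{Theorem \ref{thm:noise}(b)}
Take the model of Lemma \ref{lem:model} with $\sigma=0$. Let $\x=\cos\alpha\,\be_1+\sin\alpha\,\be_2$ and $\x'=\sin\alpha\,\be_1+\cos\alpha\,\be_2$, where $\cos2\alpha=2\nu/\varepsilon$. Then
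\[
\mathbf D:=\x\x^H-\x'\x'^H=\frac{2\nu}{\varepsilon}\big(\be_1\be_1^H-\be_2\be_2^H\big),\qquad \cH(\mathbf D)=\varepsilon\mathbf D .
\]
The data $\y=\frac12\cA(\x\x^H+\x'\x'^H)$ arise from either signal, with noise level $\frac12\|\cH(\mathbf D)\|=\nu$. Since $\|\mathbf D\|_*=4\nu/\varepsilon$, any estimate has error at least $2\nu/\varepsilon$ for one of the two.

\subsection{Proof of Lemma \ref{lem:model}}\label{pf:model}
\subsubsection{Construction}
Suppose a random vector $\bb$ takes the values $\bb_1,\dots,\bb_M$ with probabilities $\pi_1,\dots,\pi_M$. The sampling vectors $\ba_m=(M\pi_m)^{1/4}\bb_m$ then have
\[
\cH(\bZ)_{ij}=\sum_{k,l}Z_{kl}\,\mathbb{E}\big[b_ib_l\bar b_j\bar b_k\big].
\]
Take the following independent variables: $\omega_i$ uniform on the fifth roots of unity, $r_i$ uniform on $\{0,\sqrt2\}$, and $r$ equal to $\sqrt{3/2}$ with probability $2/3$ and to $0$ otherwise. We use three laws.

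In the first, $b_i=r_i\omega_i$. The moment above vanishes unless $\{i,l\}=\{j,k\}$ as multisets. Since $\mathbb{E}r_i^2=1$ and $\mathbb{E}r_i^4=2$, we get $\Delta=0$.

In the second, we replace both $r_1$ and $r_2$ by $r$. The only moments that change are $\mathbb{E}|b_1|^4=\mathbb{E}|b_2|^4=\mathbb{E}|b_1b_2|^2=3/2$. Thus $\Delta=\frac12\mathcal S$.

In the third, we further replace $\omega_3$ by $\bar\omega_1\omega_2^2$. Let $n_i$ be the number of factors $b_i$ in a moment minus the number of factors $\bar b_i$. The phase of the product is
\[
\omega_1^{n_1-n_3}\,\omega_2^{n_2+2n_3}\prod_{i\ge4}\omega_i^{n_i},
\]
and all exponents have modulus at most $4$. So the only new nonzero moments are $\mathbb{E}[b_1b_3\bar b_2^2]=\mathbb{E}r^3\,\mathbb{E}r_3=\sqrt3/2$ and its conjugate. Thus $\Delta=\frac12\mathcal S+\frac{\sqrt3}2\mathcal C$.

Mixing the three laws with weights $1-2\delta$, $2\delta-2\sigma/\sqrt3$ and $2\sigma/\sqrt3$ gives $\Delta=\delta\mathcal S+\sigma\mathcal C$.

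\subsubsection{The Concentration Bound}
For a unit vector $\bu$, with $u_3=0$ if $N=2$, let
\[
\psi(\bu)=\big(|u_1|^2-|u_2|^2,\ 2u_1\bar u_2,\ \sqrt2\,u_2\bar u_3\big)^T .
\]
Then $\|\psi(\bu)\|^2=(|u_1|^2+|u_2|^2)^2+2|u_2u_3|^2\le1$. For unit $\bu$ and $\bv$, direct expansion gives
\[
\bv^H\Delta(\bu\bu^H)\bv=\re\ \psi(\bv)^H
\begin{pmatrix}-\delta&0&0\\0&\delta/2&\sigma/\sqrt2\\0&\sigma/\sqrt2&0\end{pmatrix}\psi(\bu).
\]
The lower $2\times2$ block has norm $\delta/4+\sqrt{\delta^2/16+\sigma^2/2}\le\delta$. Condition \ref{con} follows.

\subsection{Proof of Theorem \ref{thm:lim}}\label{pf:lim}
We use the models of Lemma \ref{lem:model}, and write $F=2f=\langle\cH(\bE),\bE\rangle_F$. By \eqref{eq:nuc} and \eqref{eq:rank2},
\begin{equation}\label{eq:Flow}
F\ge\tfrac32(1-\rho)^2+\big(\tfrac12-\delta\big)d^2 .
\end{equation}

\subsubsection{Part (a)}
For $\delta=1/2$ and $\sigma=0$, we have $\cH(\be_1\be_1^H-\be_2\be_2^H)=0$. Hence $\be_1$ and $\be_2$ have the same measurements.

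\subsubsection{Part (b)}
Let $\sigma=0$ and $\x=\be_1$. Put $A=|z_1|^2$, $B=|z_2|^2$ and $C=\sum_{i\ge3}|z_i|^2$, so that $\rho=A+B+C$. Then
\[
F=2\rho^2-2\rho-2A+2+\delta\big[2AB-(A-B-1)^2\big].
\]
At $A=C=0$ and $B=(1+\delta)/(2-\delta)$, we have $\partial_BF=0$, $\partial_B^2F>0$ and $\partial_CF>0$. Moreover,
\[
\partial_AF=\frac{4(1+\delta)^2-2(2-\delta)^2}{2-\delta},
\]
which is positive for $\delta>3\sqrt2-4$. Since $A,C\ge0$, this point is a local minimum. Its value is positive by \eqref{eq:Flow}.

\subsubsection{Part (c)}
Let $\delta=\frac12-\sigma^3$ with $\sigma>0$ small, and let $\x=\cos\frac\pi{12}\,\be_1+\sin\frac\pi{12}\,\be_2$, so that $x_1x_2=1/4$. All constants in $O(\cdot)$ below are independent of $N$, $\mu$ and $k$. The real span of $\be_1,\be_2,\be_3$ is invariant under WF. On this span, define
\[
e=z_1z_2-\tfrac14,\qquad b=z_2-z_1-\frac{\sigma z_3}7,
\]
\[
T=\Big\{\z:\ F\le\tfrac17,\ \ z_1+z_2>0,\ \ |z_3|\le\tfrac\sigma3,\ \ b\ge0\Big\}.
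\]
We have $x_2-x_1=-1/\sqrt2$ and $x_1+x_2=\sqrt{3/2}$. So every point of $T$ is at distance at least $\frac12-O(\sigma^2)$ from both $\x$ and $-\x$, and for real vectors these two phases determine $\dist$. It suffices to show that $\z_0\in T$ and that $T$ is invariant, for all sufficiently small $\sigma$.

For bounded $\z$ with $z_3=O(\sigma)$, expansion gives
\begin{equation}\label{eq:Fapp}
F=\tfrac32(\rho-1)^2+3e^2+O(\sigma).
\end{equation}
If also $z_2-z_1=O(\sigma)$, then
\begin{equation}\label{eq:diag}
e=\tfrac\rho2-\tfrac14+O(\sigma),\qquad F=\tfrac18+\tfrac94\big(\rho-\tfrac56\big)^2+O(\sigma).
\end{equation}

\emph{The initial point.} The matrix $\bY$ is the direct sum of an identity matrix and the real matrix
\[
\begin{pmatrix}3/2&3/8&0\\3/8&3/2&\sigma/4\\0&\sigma/4&1\end{pmatrix}+O(\sigma^3).
\]
Its leading eigenvalue $\lambda=15/8+O(\sigma)$ is simple. WF commutes with a global phase, so we may take $\bv_0$ real with $v_1,v_2=1/\sqrt2+O(\sigma)$. The third row of the eigenvalue equation, and the difference of the first two rows, give
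\[
(\lambda-1)v_3=\tfrac\sigma4v_2+O(\sigma^3),\qquad \big(\lambda-\tfrac98\big)(v_2-v_1)=\tfrac\sigma4v_3+O(\sigma^3).
\]
Thus $v_3=\frac27\sigma v_2+O(\sigma^2)$ and $v_2-v_1=\frac13\sigma v_3+O(\sigma^3)$. Also $\lambda_0^2=\frac12\x^H\bY\x=\frac{27}{32}+O(\sigma)$. Hence $\z_0$ has $b>0$ and $|z_3|\le\sigma/3$. By \eqref{eq:diag}, $F(\z_0)\le0.1414+O(\sigma)<1/7$. So $\z_0\in T$, and $\gamma\le0.11$.

\emph{Bounds on $T$.} The set $T$ is bounded by \eqref{eq:Flow}. For small $\sigma$, \eqref{eq:Fapp} gives
\begin{equation}\label{eq:Tb}
|\rho-1|\le0.31,\qquad |e|\le0.22,\qquad |ez_2|\le\tfrac13(2\rho-1)\qquad\text{on }T .
\end{equation}
For the last bound, the Cauchy--Schwarz inequality gives
\[
|e|-0.56(\rho-1)\le\sqrt{\big(\tfrac17+O(\sigma)\big)\big(\tfrac13+\tfrac23\cdot0.56^2\big)}<0.28 .
\]
Hence $|e|\le0.28(2\rho-1)$, while $|z_2|\le1.15$.

\emph{The update on $T$.} We have $\nabla f(\z)=\mathbf G\z$ with $\mathbf G=\cH(\bE)$. Put $m=\frac32(\rho-1)-\frac12z_3^2$. Both $G_{11}$ and $G_{22}$ equal $m+O(\sigma^3)$, and
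\[
G_{12}=(1+\delta)e+\sigma z_2z_3,\quad G_{13}=z_1z_3,\quad G_{23}=z_2z_3+\sigma e,\quad G_{33}=z_3^2+\rho-1 .
\]
Let $L=G_{12}-m-z_3^2=\frac32(e+1-\rho)+O(\sigma^2)$. Then
\begin{align}
(z_1+z_2)_+&=\big[1-\tfrac32\gamma(e+\rho-1)\big](z_1+z_2)+O(\gamma\sigma^2),\label{eq:u1}\\
(z_2-z_1)_+&=(1+\gamma L)(z_2-z_1)-\gamma\sigma ez_3+O(\gamma\sigma^3),\label{eq:u2}\\
(z_3)_+&=\big[1-\gamma(2\rho-1)\big]z_3-\gamma\sigma ez_2 .\label{eq:u3}
\end{align}
By \eqref{eq:Tb}, the multipliers in \eqref{eq:u1} and \eqref{eq:u2} lie in $[0.9,1.1]$.

\emph{The first three constraints.} Since $(z_1+z_2)^2=\rho-z_3^2+2e+\frac12\ge0.7$, equation \eqref{eq:u1} keeps $z_1+z_2$ positive. Equations \eqref{eq:Tb} and \eqref{eq:u3} give $|(z_3)_+|\le\sigma/3$. Next, $\|\z_+\|^2\le1.21\rho+O(\sigma)<2$. Because $y_m\ge0$, the second derivative of $F$ at any point $\z'$ along a unit vector $\bv$ is at most $12\,\bv^H\cH(\z'\z'^H)\bv\le30\|\z'\|^2$. The real gradient of $F$ is $4\nabla f$, so
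\[
F(\z_+)\le F(\z)-\gamma(4-30\gamma)\|\nabla f(\z)\|^2\le\tfrac17 .
\]

\emph{The constraint $b\ge0$.} Equations \eqref{eq:u2} and \eqref{eq:u3} give
\begin{equation}\label{eq:b}
b_+=(1+\gamma L)\,b+\frac{\gamma\sigma^2}7\Big[ez_2+(L+2\rho-1-7e)\frac{z_3}\sigma+O(\sigma)\Big].
\end{equation}
The bracket is bounded, so $b_+>0$ if $b\ge\sigma$. If $0\le b<\sigma$, then \eqref{eq:diag} applies. It yields $|\rho-\frac56|\le0.09$, and hence $e\ge0.12$ and $z_2\ge0.6$. It also yields
\[
L+2\rho-1-7e=\tfrac94\big(\tfrac56-\rho\big)+O(\sigma).
\]
The bracket in \eqref{eq:b} is then at least $0.072-0.0675-O(\sigma)>0$. So $b_+>0$ in both cases, and $T$ is invariant.

\section{Conclusion}\label{sec:conc}
The uniform concentration bound on the spectral matrix guarantees exact phase retrieval if and only if its constant is below $1/2$. In this whole range, WF with a damped norm update recovers every signal at a geometric rate, with noise amplification of optimal order. Unmodified WF succeeds for $\delta<0.45$ and, with small steps, can fail before $1/2$. Its exact threshold remains open.

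\begin{thebibliography}{99}
\bibitem{phaselift} E.~J. Cand\`es, T.~Strohmer, and V.~Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Commun. Pure Appl. Math.}, vol.~66, pp. 1241--1274, 2013.
\bibitem{wf} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp. 1985--2007, 2015.
\bibitem{altmin} P.~Netrapalli, P.~Jain, and S.~Sanghavi, ``Phase retrieval using alternating minimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.
\bibitem{yy} B.~Yonel and B.~Yazici, ``A deterministic theory for exact non-convex phase retrieval,'' arXiv:2001.02855, 2020.
\bibitem{twf} Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Commun. Pure Appl. Math.}, vol.~70, pp. 822--883, 2017.
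\bibitem{ma} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol.~20, pp. 451--632, 2020.
\bibitem{sqw} J.~Sun, Q.~Qu, and J.~Wright, ``A geometric analysis of phase retrieval,'' \emph{Found. Comput. Math.}, vol.~18, pp. 1131--1198, 2018.
\bibitem{chlw} J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang, ``Nearly optimal bounds for the global geometric landscape of phase retrieval,'' \emph{Inverse Problems}, vol.~39, 075011, 2023.
\bibitem{gwf} B.~Yonel and B.~Yazici, ``A generalization of Wirtinger flow for exact interferometric inversion,'' \emph{SIAM J. Imaging Sci.}, vol.~12, pp. 2119--2164, 2019.
\bibitem{fjl} T.~Fougereux, C.~Josz, and X.~Li, ``Global convergence of gradient descent for phase retrieval,'' arXiv:2410.09990, 2024.
\bibitem{mcrae} A.~D. McRae, ``Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization,'' \emph{IEEE Trans. Inf. Theory}, 2026, arXiv:2505.02636.
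\bibitem{zsl} R.~Y. Zhang, S.~Sojoudi, and J.~Lavaei, ``Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{wn} T.~Salimans and D.~P. Kingma, ``Weight normalization: A simple reparameterization to accelerate training of deep neural networks,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.
\bibitem{wu} X.~Wu, E.~Dobriban, T.~Ren, S.~Wu, Z.~Li, S.~Gunasekar, R.~Ward, and Q.~Liu, ``Implicit regularization and convergence for weight normalization,'' arXiv:1911.07956, 2019.
\bibitem{wei} Y.~Wei, L.~Zhang, B.~Li, and N.~He, ``On the benefits of weight normalization for overparameterized matrix sensing,'' arXiv:2510.01175, 2025.
\bibitem{mirror} J.-J. Godeme, J.~Fadili, X.~Buet, M.~Zerrad, M.~Lequime, and C.~Amra, ``Provable phase retrieval with mirror descent,'' arXiv:2210.09248, 2022.
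\bibitem{cll} J.-F. Cai, H.~Li, and J.~Li, ``Weighted Riemannian optimization for solving quadratic equations from Gaussian magnitude measurements,'' arXiv:2604.13678, 2026.
\bibitem{dk} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp. 1--46, 1970.
\end{thebibliography}

\appendix[The Number of Measurements]
Assume Condition \ref{con} with $\delta\le1/2$. For $\ba_m\ne0$ and $\bu=\ba_m/\|\ba_m\|$, we have $\|\ba_m\|^4/M\le\bu^H\cH(\bu\bu^H)\bu\le2+\delta$. Summing over $m$,
\[
(2+\delta)M\ge\frac1M\sum_{m=1}^M\|\ba_m\|^4=\sum_{i=1}^N\tr\cH(\be_i\be_i^H)\ge(1-\delta)N^2 .
\]
Hence $M\ge N^2/5$. For Gaussian vectors, this obstruction is noted in \cite{sqw,mcrae}. It shows that the assertion in the appendix of \cite{yy}, that Condition \ref{con} holds with $O(N\log N)$ Gaussian vectors, cannot be correct for large $N$. None of our proofs uses it.

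The obstruction comes from the rank-one form of the measurements. The proofs of Theorems \ref{thm:wf}, \ref{thm:damp} and \ref{thm:noise}(a) use only the lifted formulas of Section \ref{sec:lift}. They hold unchanged when the matrices $\ba_m\ba_m^H$ are replaced by arbitrary Hermitian matrices for which \eqref{eq:nuc} holds.

\end{document}
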